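# A short derivation of the amplitude equations for a neuronal rate model with fixed delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roxin and Montbrió used multiple-scale expansions to obtain the amplitude equations of a delayed rate model on a ring at six bifurcations. We derive these equations together, by band-pass filtering the synaptic input of a small solution. The argument is elementary and includes error bounds. It holds for every delay, every symmetric square-integrable connectivity, and every smooth transfer function with positive slope. One estimate on the second harmonic then gives their two principal conclusions about the cubic equations, for transfer functions with $(\log\Phi')''<0$, such as the logistic function and expansive power laws. 1 - Uniform oscillations are supercritical, and this holds at every delay. 2 - Traveling waves of wavenumber one are preferred to standing waves for difference-of-Gaussian connectivities with widths at most $3/2$, if the delay is at most $1/8$. Preference means that small standing waves are unstable, while traveling waves are stable whenever they are supercritical.

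## 1. Introduction

A rate model with a fixed delay reproduces the fast oscillations and waves of strongly inhibitory spiking networks [1]. Roxin and Montbrió [2] analyzed this model for general transfer functions and connectivities. Their paper has no numbered theorem. Its main result consists of the amplitude equations at four primary instabilities and two codimension-two points, together with two consequences: realistic transfer functions give supercritical oscillations, and localized connectivities favor traveling waves.

The derivation in [2] is a formal expansion, carried out separately at each bifurcation. Rigorous normal forms for delayed neural fields came later, through semigroup theory and center manifolds [3–5], with simplifications from residue calculus [6]. For the scalar equation governing uniform oscillations, an explicit criterion is known [7]. Balázs and Röst obtained particularly simple criteria for Wright-type equations and Nicholson's equation, starting from normal-form theory [8, 9].

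These routes leave three sources of difficulty:

- The reduction needs either a two-scale ansatz with solvability conditions, or an invariant manifold with spectral projections and a normal-form transformation.
- The coefficients are computed anew for each set of critical modes.
- In [2], their signs are found by small-delay asymptotics and numerically evaluated phase diagrams.

Here we define each amplitude by filtering the solution around a critical frequency. Two linear identities, substituted into themselves, then give one formula containing all the cubic coefficients. The proof uses only convolution, Taylor's theorem and the mean value theorem. The signs follow because inhibitory feedback is still inhibitory at twice the critical frequency.

Several ingredients are borrowed. Writing Hopf coefficients in terms of a closed-loop response goes back to the harmonic balance of Allwright [10] and of Mees and Chua [11]. Filters in spatial wavenumber were used by Schneider [12] to justify Ginzburg–Landau equations (see also [13]), and the concentration of small solutions on critical modes was studied by Eckhaus [14]. Faye and Scheel [15] work with whole trajectories in place of a phase space, as we do, but construct a center manifold. In our argument the filter also acts in time, which removes the nonresonant terms without any change of variables.

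Section 2 presents the model and the general amplitude equation. Sections 3 and 4 treat bifurcations of codimension one and two. The general equation is proved in Appendix A. As in [2], *supercritical* and *stable* refer to the cubic amplitude equations, with stability understood up to phase shifts.

## 2. The rate model with fixed delay

On a ring of length $2\pi$, with delay $D>0$, consider

$$
\dot r=-r+\Phi\big(\langle Jr\rangle+I\big),\qquad 
\langle Jr\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}J(x-y)\,r(y,t-D)\,dy. \tag{1}
$$

The kernel $J$ is real, even and square-integrable, with Fourier coefficients $J_k$. Fix an operating point $I_0$ near which $\Phi$ is $C^4$ and $\Phi'>0$. Set $R=\Phi(I_0)$ and $I=I_0-J_0R$, so that $r=R$ is a stationary uniform solution. With all derivatives taken at $I_0$, write

$$
p=\Phi''/\Phi',\qquad q=\Phi'''/\Phi',\qquad \ell=q-p^2=(\log\Phi')''.
$$

Both families of transfer functions regarded as realistic in [2] have $\ell<0$. The logistic function $\Phi_{\max}/(1+e^{-\beta I})$ has $\ell=-2\beta\Phi'/\Phi_{\max}$, and a power law with exponent $\gamma>1$ has $\ell=-(\gamma-1)/I_0^2$.

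### 2.1. Linear stability analysis

Write $J=\bar J+\Delta J$, where $\bar J$ is the kernel at the bifurcation, and put $g_k=\Phi'\bar J_k$. For a mode $\xi=(\nu,k)\in\mathbb R\times\mathbb Z$, let $E_\xi=e^{i\nu t+ikx}$. The loop gain and the closed-loop response are

$$
G(\nu,k)=\frac{g_k\,e^{-i\nu D}}{1+i\nu},\qquad h=\frac{G}{1-G}. \tag{2}
$$

The wave $E_\xi$ solves the linearized equation exactly when $G(\xi)=1$. We call such modes *critical*. They are finite in number, since $G=1$ forces $1+\nu^2=g_k^2$, and $g_k\to0$.

Let $\omega$ solve $\omega D+\arctan\omega=\pi$, and let $\rho=\sqrt{1+\omega^2}$. Then

$$
\omega D>\pi/2,\qquad e^{-i\omega D}=-(1+i\omega)/\rho. \tag{3}
$$

A critical mode has $\nu D+\arctan\nu\in\pi\mathbb Z$. In the range $-\rho\le g_k\le1$, the only possibilities are therefore $g_k=1$ with $\nu=0$, and $g_k=-\rho$ with $\nu=\pm\omega$. These are the primary instabilities. In Sections 3 and 4, every $g_k$ not declared critical lies in $(-\rho,1)$.

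### 2.2. The general amplitude equation

For a critical mode $\xi=(\nu,k)$, write $\bar J_\xi=\bar J_k$, $\Delta J_\xi=\Delta J_k$ and $\tau_\xi=D+1/(1+i\nu)$.

**Theorem 1.** *Suppose that no sum of two critical modes is critical, and that $\|\Delta J\|_{L^1}=O(\epsilon^2)$. Let $r$ satisfy Eq. (1) for $t_1<t<t_2$, exactly or with residual $O(\epsilon^4)$, and let $r-R=O(\epsilon)$ uniformly for $t_1-D<t<t_2$. Infinite endpoints are allowed. Then, for small $\epsilon$, there are smooth amplitudes $A_\xi(t)=A_{-\xi}^*(t)=O(\epsilon)$ such that, for $t_1+1/\epsilon\le t\le t_2-1/\epsilon$,*

$$
r=R+\sum_\xi A_\xi E_\xi+O(\epsilon^2),
$$

$$
\tau_\xi\bar J_\xi\,\dot A_\xi=\Delta J_\xi A_\xi+\frac16\sum_{\xi_1+\xi_2+\xi_3=\xi}V\prod_{n=1}^3\bar J_{\xi_n}A_{\xi_n}+O(\epsilon^4). \tag{4}
$$

*The sums run over critical modes and ordered triples of them, and*

$$
V=q+p^2\big[h(\xi_1+\xi_2)+h(\xi_2+\xi_3)+h(\xi_3+\xi_1)\big]. \tag{5}
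$$

*If instead $(0,0)$ is the only critical mode, allow $\|\Delta J\|_{L^1}=O(\epsilon)$ and residual $O(\epsilon^3)$. The same statement then holds with Eq. (4) replaced by*

$$
(1+D)\dot A=\Phi'\Delta J_0A+\tfrac12\Phi''\bar J_0^2A^2+O(\epsilon^3). \tag{6}
$$

*The error constants depend only on $\Phi,I_0,\bar J,D$ and the constants in the hypotheses.*

Eq. (6) describes the steady, transcritical bifurcation. In each of the five other cases, one of the integers $k$, $\nu/\omega$, $k+\nu/\omega$ is odd on all critical modes. It is then even on sums of two, so Eq. (4) applies. A monomial with a repeated factor occurs three times in the sum and receives $V/2$. A monomial with three distinct factors receives $V$. We omit the remainders from now on.

### 2.3. The response at the mean and the second harmonic

At an oscillatory instability, put

$$
\tau=D+\frac1{1+i\omega},\qquad \mu+i\Omega=-\frac{\Phi'}{\rho\tau},\qquad K=\frac{\rho^2}{\Phi'^2}\operatorname{Re}\frac1\tau>0 .
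$$

Then $1/\tau=(1+i\theta)\operatorname{Re}(1/\tau)$, where by Eq. (3)

$$
0<\theta=\frac{\omega}{1+D\rho^2}<\frac{2\omega}{\pi\rho}.
$$

The signs we need depend on two real quantities,

$$
P_k=1+2h(0,k)=\frac{1+g_k}{1-g_k},\qquad S_k=\operatorname{Re}\big[(1+i\theta)\,h(2\omega,k)\big].
$$

**Lemma.** *If $g_k\le0$, then*

$$
\frac{g_k}{2\omega}\le S_k<\frac{\omega^2}{\pi^2\rho^2}. \tag{7}
$$

*If $D\le1/5$, then $S_k<1/\pi^2$ for every $g_k<1$.*

*Proof.* By Eq. (3),

$$
G(2\omega,k)=\frac{g_k}{\rho^2}\,\frac{(1+i\omega)^2}{1+2i\omega}
=\frac{g_k}{\rho^2}\,\frac{1+3\omega^2+2i\omega^3}{1+4\omega^2}. \tag{8}
$$

Thus $\operatorname{Re}G$, $\operatorname{Im}G$ and $\operatorname{Im}h$ all have the sign of $g_k$. Also $|G|\le|g_k|/(2\omega)$.

If $g_k\le0$, then $|1+G|\le|1-G|$, so $h$ lies in the disc $|h+\frac12|\le\frac12$. Hence

$$
S_k\le\tfrac12\big(\sqrt{1+\theta^2}-1\big)\le\theta^2/4,
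$$

which gives the upper bound. Since $|1-G|\ge1$, we also have $S_k\ge\operatorname{Re}h\ge-|G|$, which gives the lower bound.

If $0<g_k<1$ and $D\le1/5$, then $\omega>5\pi/2$ and $S_k\le|h|<1/(2\omega-1)<1/\pi^2$. ∎

### 2.4. The small delay limit

As $D\to0$, we have $\omega D\to\pi/2$ and $\theta\to2/\pi$. If $g_k$ is held fixed, then $h(\omega,k)$, $h(2\omega,k)$ and $S_k$ tend to zero. If $g_k=-\rho$, then Eq. (8) gives $G(2\omega,k)\to-i/2$, and

$$
h(0,k)\to-1,\qquad h(2\omega,k)\to-\frac{1+2i}{5},\qquad S_k\to\frac{4-\pi}{5\pi}. \tag{9}
$$

The small-delay form of each coefficient below follows by substitution.

## 3. Bifurcations of codimension 1

As in [2], we take the nonzero critical wavenumber to be $1$. For wavenumber $k$, replace the indices $1,2$ by $k,2k$ in the coefficients.

### 3.1. Turing bifurcation

Let $g_1=1$, and let $A$ be the amplitude of $(0,1)$. Eq. (4) reads $\dot A=\eta\Delta J_1A+\Gamma|A|^2A$, with

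$$
\eta=\frac{\Phi'}{1+D},\qquad 
\Gamma=\frac{\bar J_1^2}{2(1+D)}\Big[q+p^2\big(2h(0,0)+h(0,2)\big)\Big]. \tag{10}
$$

Bumps are supercritical if $\Gamma<0$ and subcritical if $\Gamma>0$.

### 3.2. Hopf bifurcation

Let $g_0=-\rho$, and let $H$ be the amplitude of $(\omega,0)$. Eq. (4) reads

$$
\dot H=(\mu+i\Omega)\Delta J_0H+(\alpha+i\beta)|H|^2H,
$$

$$
\alpha+i\beta=\frac{\bar J_0^2}{2\tau}\Big[q+p^2\big(2h(0,0)+h(2\omega,0)\big)\Big]. \tag{11}
$$

The oscillation has $|H|^2=-\mu\Delta J_0/\alpha$. It is supercritical and stable if $\alpha<0$, and subcritical if $\alpha>0$.

**Theorem 2.** *If $\ell<0$, the primary Hopf bifurcation is supercritical for every $D>0$. For any fixed $\Phi$ and $I_0$,*

$$
\lim_{D\to0}\frac{2\alpha}{K}=q-\frac{11\pi-4}{5\pi}\,p^2 .
$$

*Proof.* The real part of Eq. (11) is $2\alpha/K=\ell+p^2(P_0+S_0)$. By the Lemma,

$$
-P_0=\frac{\rho-1}{\rho+1}=\frac{\omega^2}{(\rho+1)^2}>\frac{\omega^2}{4\rho^2}>S_0 .
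$$

This proves the first claim. The limit follows from Eq. (9). ∎

The limit is the criterion of [2]. The same constant occurs for Wright-type equations [8].

### 3.3. Turing–Hopf bifurcation

Let $g_1=-\rho$, and let $A$ and $B$ be the amplitudes of $(\omega,1)$ and $(-\omega,1)$. Eq. (4) reads

$$
\begin{aligned}
\dot A&=(\mu+i\Omega)\Delta J_1A+(a+ib)|A|^2A+(c+id)|B|^2A,\\
\dot B&=(\mu-i\Omega)\Delta J_1B+(a-ib)|B|^2B+(c-id)|A|^2B,
\end{aligned} \tag{12}
$$

with

$$
\begin{aligned}
a+ib&=\frac{\bar J_1^2}{2\tau}\Big[q+p^2\big(2h(0,0)+h(2\omega,2)\big)\Big],\\
c+id&=\frac{\bar J_1^2}{\tau}\Big[q+p^2\big(h(0,0)+h(0,2)+h(2\omega,0)\big)\Big].
\end{aligned} \tag{13}
$$

#### 3.3.1. Wave solutions and their stability

The equations for $|A|$ and $|B|$ are closed. A traveling wave (TW) has $B=0$ and $|A|^2=-\mu\Delta J_1/a$, up to reflection. Its eigenvalues are $2a|A|^2$ and $(c-a)|A|^2$. A standing wave (SW) has $|A|^2=|B|^2=-\mu\Delta J_1/(a+c)$, with eigenvalues $2(a\pm c)|A|^2$.

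Following [2], we say that TW are *preferred* if $c<a$, and SW if $c>a$. When $c<a$, standing waves are unstable, and traveling waves are stable provided they are supercritical ($a<0$).

Taking real parts in Eq. (13) gives

$$
\frac{2a}{K}=\ell+p^2(P_0+S_2),\qquad 
\frac{2(c-a)}{K}=\ell+p^2(P_2+2S_0-S_2). \tag{14}
$$

For fixed $\bar J_0$ and $\bar J_2$, Section 2.4 yields the selection rule of [2]:

$$
\lim_{D\to0}\frac{\Phi'(c-a)}{K}=\frac{\Phi'''}{2}+\frac{\bar J_2\,\Phi''^2}{1-\Phi'\bar J_2}. \tag{15}
$$

In this limit a cosine connectivity ($\bar J_2=0$) with $\Phi'''>0$ prefers SW. A sufficiently negative second mode reverses the preference.

**Theorem 3.** *If $\ell<0$, $D\le1/5$ and $g_2\le-2$, then TW are preferred. If also $g_0\le-5/4$, they are supercritical and stable.*

*Proof.* Put $n=-g_2$, so that $2\le n<\rho<\omega+1$. By the Lemma,

$$
P_2+2S_0-S_2<f(n):=-1+\frac2{n+1}+\frac2{\pi^2}+\frac n{2\omega}.
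$$

Since $\omega>5\pi/2$, we have $f(2)<-0.003$ and $f(\omega+1)<-0.03$. As $f$ is convex, $f(n)<0$, and Eq. (14) gives $c<a$. If $g_0\le-5/4$, then $P_0+S_2<-1/9+1/\pi^2<0$, so $a<0$. ∎

Some condition on $g_0$ is needed for stability. If $g_0=0$, $\Phi'''>0$ and $\bar J_2$ is fixed, then $a>0$ for small $D$.

#### 3.3.2. Difference-of-Gaussian connectivities

Let $\varphi_s$ be the centered Gaussian density with standard deviation $s$. Take $\bar J=J_e\varphi_{\sigma_e}-J_i\varphi_{\sigma_i}$ on $[-\pi,\pi]$. Widths up to $3/2$ were examined numerically in [2], for one logistic function and $D=0.1$. The following statement covers that range.

**Corollary.** *Suppose that $\ell<0$, $D\le1/8$ and $\sigma_e,\sigma_i\le3/2$. At a primary Turing–Hopf bifurcation of wavenumber one, TW are preferred.*

*Proof.* Let $\gamma_k(s)=\int_{-\pi}^{\pi}\varphi_s\cos kx\,dx$. Since $\varphi_s$ decreases on $[0,\pi]$, we have $0<\gamma_1<\gamma_0$. Consider the curve

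$$
(X,Y)=(\gamma_0/\gamma_1,\ \gamma_2/\gamma_1),
$$

which lies in $X>1$ and tends to $(1,1)$ as $s\to0$.

We use Descartes' rule for Laplace integrals [16, Part V]: for continuous $f\not\equiv0$, the function $s\mapsto\int_0^\pi e^{-x^2/2s^2}f(x)\,dx$ has no more positive zeros, counted with multiplicity, than $f$ has sign changes. Taking $f$ linear in $\cos x$ shows that $dX/ds\ne0$. Taking $f$ quadratic in $\cos x$ shows that no line has triple contact with the curve. Thus $X$ increases with $s$, and $d^2Y/dX^2$ never vanishes.

At $s=3/2$, the three integrals are, to four decimals,

$$
(\gamma_0,\gamma_1,\gamma_2)=(0.9638,\ 0.3528,\ -0.0045).
$$

The heat equation and integration by parts give their derivatives with respect to $s^2/2$:

$$
\gamma_k'=-k^2\gamma_k-(-1)^k\,2\pi\varphi_s(\pi)/s^2,\qquad
(\gamma_0',\gamma_1',\gamma_2')=(-0.0829,\ -0.2699,\ -0.0650).
$$

The tangent at this point therefore has negative slope, about $-0.105$, and its height at $X=1$ is between $0.16$ and $0.18$. The endpoint $(1,1)$ lies above this tangent, so the curve is convex.

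The point $(\bar J_0/\bar J_1,\bar J_2/\bar J_1)$ lies on the secant through the points $s=\sigma_e$ and $s=\sigma_i$. Its abscissa is $-g_0/\rho<1$. By convexity, both points of the curve are on or above the tangent, and the slope of the secant is at most that of the tangent. The secant is therefore above the tangent in $X<1$, so $\bar J_2/\bar J_1>0.16$.

Finally $\rho>\omega>4\pi$, so $-g_2>0.16\rho>2$ and Theorem 3 applies. ∎

## 4. Bifurcations of codimension 2

Write $\lambda_k=(\mu+i\Omega)\Delta J_k$, $\hat\alpha=\alpha+i\beta$, $\hat a=a+ib$ and $\hat c=c+id$.

### 4.1. Hopf and Turing–Hopf bifurcations

Let $g_0=g_1=-\rho$. Then $h(\nu,0)=h(\nu,\pm1)$. In the equations for $H$ and $A$, every triple containing a uniform mode thus has the same $V$ as in Eq. (11). Eq. (4) reads

$$
\begin{aligned}
\dot H&=\lambda_0H+\hat\alpha\big[(|H|^2+2|A|^2+2|B|^2)H+2H^*AB^*\big],\\
\dot A&=\lambda_1A+\hat a|A|^2A+\hat c|B|^2A+\hat\alpha\big[2|H|^2A+H^2B\big],\\
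\dot B&=\lambda_1^*B+\hat a^*|B|^2B+\hat c^*|A|^2B+\hat\alpha^*\big[2|H|^2B+H^{*2}A\big].
\end{aligned} \tag{16}
$$

Perturb the uniform oscillation (OU) in $(A,B)$, or a wave in $(H,H^*)$. In the frame rotating with the unperturbed state, the linearization has the form $\begin{pmatrix}M&L\\L^*&M^*\end{pmatrix}$, with the following entries. Here $\mathcal H$ and $\mathcal A$ are the moduli of the unperturbed amplitudes.

| State | $M$ | $L$ |
|---|---|---|
| OU | $\lambda_1-\lambda_0+\hat\alpha\mathcal H^2$ | $\hat\alpha\mathcal H^2$ |
| TW | $\lambda_0-\lambda_1+(2\hat\alpha-\hat a)\mathcal A^2$ | $0$ |
| SW | $\lambda_0-\lambda_1+(4\hat\alpha-\hat a-\hat c)\mathcal A^2$ | $2\hat\alpha\mathcal A^2$ |

These perturbations decay exactly when $\operatorname{Re}M<0$ and $|M|>|L|$. This gives the instability lines of [2]:

- For OU, $|M|=|L|$ on $\Delta J_1=\Delta J_0$.
- For TW, $\operatorname{Re}M=0$ on $2\alpha\Delta J_1=a\Delta J_0$.
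- For SW, $\operatorname{Re}M=0$ on $4\alpha\Delta J_1=(a+c)\Delta J_0$. The stationary boundary is $|M|^2=|L|^2$, a quadratic equation in $\Delta J_1/\Delta J_0$.

### 4.2. Hopf and Turing bifurcations

Let $g_0=-\rho$ and $g_1=1$. Eq. (4) reads

$$
\begin{aligned}
\dot H&=\lambda_0H+\hat\alpha|H|^2H+(\kappa+i\Lambda)|A|^2H,\\
\dot A&=\eta\Delta J_1A+\Gamma|A|^2A+\sigma|H|^2A,
\end{aligned} \tag{17}
$$

with

$$
\begin{aligned}
\kappa+i\Lambda&=\frac{\bar J_1^2}{\tau}\Big[q+p^2\big(h(0,0)+2h(\omega,1)\big)\Big],\\
\sigma&=\frac{\bar J_0^2}{1+D}\Big[q+p^2\big(h(0,0)+2\operatorname{Re}h(\omega,1)\big)\Big].
\end{aligned} \tag{18}
$$

A bump perturbation of OU has growth rate $\eta\Delta J_1-\sigma\mu\Delta J_0/\alpha$. An oscillatory perturbation of a bump has growth rate $\mu\Delta J_0-\kappa\eta\Delta J_1/\Gamma$. The two instability lines are where these rates vanish.

On inserting Eq. (2), the coefficients (10), (11), (13) and (18) become those of [2, Appendix B]. The one difference is a factor $\Phi''^2$ that is missing from the first term of $\kappa+i\Lambda$ in the arXiv version of [2].

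## 5. Conclusions

All the cubic coefficients of the delayed ring model come from the single expression (5). It is obtained by filtering the solution, with no two-scale ansatz, adjoint problem or invariant manifold. Both sign results rest on Eq. (8), which confines the second-harmonic response of an inhibitory mode to a disc. For transfer functions with $(\log\Phi')''<0$, this gives supercritical oscillations at every delay, and a preference for traveling waves under the conditions of Theorem 3 and its Corollary.

The analysis is local, like that of [2]. It does not determine which finite-amplitude state follows a subcritical bifurcation. The comparison with spiking networks in [2] rests on simulation and is not addressed here.

## Appendix A. Amplitude equations

We prove Theorem 1.

### A.1. Filters

A *filter* is convolution in $(x,t)$ with a finite measure that has finite absolute moments of all orders in $t$. We identify it with its symbol $m$, defined by $mE_\xi=m(\xi)E_\xi$. Composition multiplies symbols. Examples are $1/(1+i\nu)$, whose kernel is $e^{-t}$ for $t>0$, the gain $G$, and any smooth compactly supported symbol.

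Fix a time $t_0$ at distance at least $1/\epsilon$ from both ends of the interval. In this appendix, $f=O(\epsilon^n)$ means

$$
|f(x,t)|\le C\epsilon^n(1+|t-t_0|)^C\quad\text{for all }x,t,
$$

with $C$ independent of $\epsilon$, $t_0$ and $r$. Filters preserve such bounds, and orders add under products. At $t=t_0$ they are the bounds claimed in the theorem. For a function $f(t)$, the mean value theorem under the convolution integral gives

$$
\dot f=O(\epsilon^n)\quad\Longrightarrow\quad m[fE_\xi]=m(\xi)fE_\xi+O(\epsilon^n). \tag{A.1}
$$

For each critical mode $\xi=(\nu_\xi,k_\xi)$, choose a smooth real bump function $\chi_\xi$, supported on the line $k=k_\xi$ and equal to $1$ near $\xi$. Take $\chi_{-\xi}$ to be the reflection of $\chi_\xi$. Make the supports disjoint, and so small that they contain no noncritical sum of two or three critical modes. Put $\chi=\sum\chi_\xi$ and

$$
m_\xi=\frac{i(\nu-\nu_\xi)\chi_\xi}{1-G},\qquad m_\perp=\frac{1-\chi}{1-G}.
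$$

Both are filters. First, $\partial_\nu(1-G)=i\tau_\xi\ne0$ at $\xi$, so $m_\xi$ is smooth and compactly supported, with $m_\xi(\xi)=1/\tau_\xi$. Second,

$$
m_\perp=(1-\chi)(1+G)+\frac{(1-\chi)G^2}{1-G}.
$$

Since $G\to0$ at infinity, $|1-G|$ is bounded below on the support of $1-\chi$. The last term and each of its $\nu$-derivatives are therefore bounded by multiples of $\bar J_k^2/(1+\nu^2)$. This is summable in $k$ and integrable in $\nu$, so the kernel of that term is bounded and decays faster than any power of $t$.

### A.2. Two identities

Let $y=r-R$ for $t_1-D<t<t_2$, and $y=0$ otherwise. Put

$$
u=\langle Jy\rangle,\qquad N=\tfrac p2u^2+\tfrac q6u^3 .
$$

Then

$$
y=\frac{\Phi'}{1+i\nu}(u+N)+O(\epsilon^4). \tag{A.2}
$$

Indeed, the error $e$ in Eq. (A.2) is at most $C\epsilon$ everywhere, which is $O(\epsilon^4)$ in our sense where $|t-t_0|\ge1/(2\epsilon)$. On $(t_1,t_2)$, Eq. (1) and Taylor's theorem give $|\dot e+e|\le C\epsilon^4$. At the remaining times, therefore, $|e|\le C\epsilon^4+C\epsilon\exp(-1/(2\epsilon))$.

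Let $\Delta G$ be the gain (2) formed with $\Delta J$. As a filter it raises orders by two. Applying $\langle J\,\cdot\,\rangle$ to Eq. (A.2) gives

$$
(1-G)u=F+O(\epsilon^4),\qquad F=GN+\Delta G\,u .
$$

Define $z_\xi(t)=O(\epsilon)$ by $\chi_\xi u=z_\xi E_\xi$, and put $v=\sum z_\xi E_\xi$ and $w=u-v$. Applying $m_\xi$ and $m_\perp$ to the last equation gives

$$
\dot z_\xi E_\xi=m_\xi F+O(\epsilon^4),\qquad w=m_\perp F+O(\epsilon^4). \tag{A.3}
$$

### A.3. The cubic equation

We use Eq. (A.3) three times.

*Order $\epsilon^2$.* Since $F=O(\epsilon^2)$, both $\dot z_\xi$ and $w$ are $O(\epsilon^2)$.

*Order $\epsilon^3$.* It follows that $F=\frac p2Gv^2+O(\epsilon^3)$, and that the coefficients $z_{\xi_1}z_{\xi_2}$ of $v^2$ have derivatives $O(\epsilon^3)$. At a sum of two critical modes, $m_\xi=0$ and $m_\perp G=h$. Hence Eq. (A.1) gives

$$
\dot z_\xi=O(\epsilon^3),\qquad 
w=\frac p2\sum_{\xi_1,\xi_2}h(\xi_1+\xi_2)\,z_{\xi_1}z_{\xi_2}E_{\xi_1+\xi_2}+O(\epsilon^3).
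$$

*Order $\epsilon^4$.* Now write

$$
F=G\big[\tfrac p2v^2+pvw+\tfrac q6v^3\big]+\Delta G\,v+O(\epsilon^4).
$$

The coefficients of $v^2$ now have derivatives $O(\epsilon^4)$, so $m_\xi Gv^2=O(\epsilon^4)$. Also $m_\xi\Delta G=(\Delta J_\xi/\bar J_\xi)\,m_\xi G$. Insert the formula for $w$. By Eq. (A.1), up to $O(\epsilon^4)$ the filter $m_\xi G$ retains only the terms in $E_\xi$ and divides them by $\tau_\xi$. Thus

$$
\tau_\xi\dot z_\xi=\frac{\Delta J_\xi}{\bar J_\xi}z_\xi+\sum_{\xi_1+\xi_2+\xi_3=\xi}\Big[\frac q6+\frac{p^2}2h(\xi_1+\xi_2)\Big]z_{\xi_1}z_{\xi_2}z_{\xi_3}+O(\epsilon^4). \tag{A.4}
$$

Averaging over orderings of the triple turns the bracket into $V/6$.

Finally, set $A_\xi=\Phi'z_\xi/(1+i\nu_\xi)$. Eqs. (A.1) and (A.2) give $y=\sum A_\xi E_\xi+O(\epsilon^2)$. Since $G(\xi)=1$, we have $z_\xi=\bar J_\xi e^{-i\nu_\xi D}A_\xi$. The phase factors cancel in Eq. (A.4) because $\xi_1+\xi_2+\xi_3=\xi$, and Eq. (4) follows.

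### A.4. The steady bifurcation

Here $\Delta G$ raises orders by one, and Eqs. (A.2) and (A.3) hold with errors $O(\epsilon^3)$. As before, $\dot z$ and $w$ are $O(\epsilon^2)$, so $F=\frac p2Gz^2+\Delta G\,z+O(\epsilon^3)$. By Eq. (A.1),

$$
(1+D)\dot z=\frac{\Delta J_0}{\bar J_0}z+\frac p2z^2+O(\epsilon^3).
$$

With $z=\bar J_0A$ and $\bar J_0=1/\Phi'$, this is Eq. (6). ∎

### A.5. Relation to multiple scales

Theorem 1 contains the formal statement of [2]. Suppose that $\Delta J$ is $\epsilon^2$ times a fixed kernel, and that an expansion

$$
r=R+\epsilon\sum_\xi a_\xi(\epsilon^2t)E_\xi+O(\epsilon^2)
$$

with smooth $a_\xi$ solves Eq. (1) through third order. Both sets of amplitudes vary slowly and the $E_\xi$ are linearly independent, so $A_\xi=\epsilon a_\xi+O(\epsilon^2)$. Integrate Eq. (4) over an interval of the slow time $\epsilon^2t$, divide by $\epsilon$, and let $\epsilon\to0$. This shows that the $a_\xi$ satisfy the cubic equations exactly. The steady case is the same, with $\Delta J$ of order $\epsilon$ and slow time $\epsilon t$.

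Such expansions involve only finitely many wavenumbers, so $J$ can be truncated and square-integrability is no restriction on them.
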